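# Unbiased Local Learning for Demand-Side Management: Exact Mean-Field Tracking of Interior Targets without Metering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fleet of thermostatically controlled loads must follow a daily consumption target while consumer behavior is unknown. When a control unit learns this behavior from $M$ metered households, all devices share its estimation error, and regret of order $\sqrt{T/M}$ over $T$ days is unavoidable. We study devices that learn from their own records and send nothing back. Only the bias of their learning then affects the mean-field consumption, and we show how to remove it.

We assume known physical dynamics, a finite policy class $\Pi$, and i.i.d. days that are independent across devices. Suppose the target lies at least a known distance $r$ inside the reachable set. We give a randomized rule that reads $O(\log|\Pi|/r^2)$ days of an unlimited record on average, and whose mean consumption equals the target exactly. With a record of $t$ days the error decays exponentially in $t$. The resulting regret for the distance loss is $O(\min\{\sqrt{T\log|\Pi|},\log|\Pi|/r\})$, which is optimal among local schemes. Drift in consumer behavior adds a term linear in its total variation and independent of $T$. A polynomial-time version is available for finite Markov decision processes. For the quadratic loss, a computationally inefficient variant has bounded regret on every finite set of targets, reachable or not.

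**Keywords:** Thermostatically controlled loads, Online learning, Mean-field control, Bernoulli factory

## 1 Introduction

Water-heaters and other thermostatically controlled loads (TCLs) can shift their consumption with little effect on comfort. A large fleet can therefore absorb fluctuations in renewable production, provided that its average consumption follows a target announced by the operator. This is difficult because consumption also depends on household behavior, which the operator does not know.

Marin Moreno, Brégère, Gaillard and Oudjane [1] treat this as an online learning problem. A control unit observes the water draws of $M$ households, estimates their distribution, and broadcasts one policy to the fleet. For $J$ possible targets they state a regret of $\tilde O(\sqrt{T/M}+J)$. They leave changing behavior and continuous temperatures open, and they note that their data do not satisfy their homogeneity assumption.

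The term $\sqrt{T/M}$ arises because every device makes the same estimation error. If each device learns from its own past, the errors are independent and only their mean survives in the aggregate. We ask how small this mean can be made. Throughout, the physical dynamics are known, each device records its own noise, and the policy class $\Pi$ is finite. Days are i.i.d. except in the third item below.

- **Exact tracking.** Suppose the target lies at least a known distance $r$ inside the reachable set. A device with an unlimited record can draw a policy whose mean consumption is exactly the target, reading $O(\log|\Pi|/r^2)$ days on average (Theorem 3.1). The state space and the dependence of the noise within a day are arbitrary. For the finite model of [1], a version based on dynamic programming runs in expected time polynomial in the model size and $1/r$.

- **Optimal rates.** Under the same margin condition, a record of $O((\log|\Pi|+\log(r/\epsilon))/r^2)$ days gives error $\epsilon\le r/20$. The regret for the distance loss is bounded in $T$, however many distinct targets occur (Theorem 4.1). Both bounds are optimal among local schemes (Theorem 5.1). A control unit that learns only from $M$ metered households has unbounded regret on almost every instance of a one-step example (Theorem 5.2).

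- **Changing behavior.** Suppose days are independent and each target has margin $r$ under that day's law. Without further tuning, the same algorithm pays an additional term linear in the total drift and independent of $T$ (Theorem 4.2).

- **All targets.** For the quadratic loss, with an optional switching cost, no margin is needed. An inefficient variant has regret $O(\sqrt{T\log(|\Pi|T)})$ for arbitrary targets. Its regret is bounded by an instance-dependent constant when the targets come from a finite set (Theorem 4.3).

### 1.1 Problem Context

We write $[N]=\{1,\dots,N\}$, denote the simplex on a finite set $\Sigma$ by $\Delta_\Sigma$, and use $C$ for universal constants. A day has $N$ time steps. On consumption profiles we use
$$\langle u,v\rangle=\frac1N\sum_{n=1}^N u_nv_n,\qquad \|v\|^2=\langle v,v\rangle .$$
Thus $[0,1]^N$ has diameter one.

A device starts in state $x_0$, chooses actions $a_{n-1}\in\mathcal A$, and moves to
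$$x_n=g(x_{n-1},a_{n-1},\varepsilon_n)\in\mathcal X,\qquad n\in[N]. \tag{1}$$
It consumes $\varphi(x_n)\in[0,1]$ at step $n$. The maps $g$ and $\varphi$ are known, and the law of the noise is not. A device that has recorded a past day can therefore *replay* any policy on that day and compute what it would have consumed.

We consider an offline problem, in which a device has an unlimited record and one target. We also consider an online problem, in which it has $t-1$ recorded days when target $\gamma^t$ is announced.

### 1.2 Related Work

Randomized mean-field control of TCLs with a known model is studied in [2, 3]. The online formulation of [1] builds on [4]. For changing dynamics, MetaCURL [5] obtains regret terms of order $\min\{\sqrt{ST},T^{2/3}\Delta^{1/3}\}$, with $S$ changes of total size $\Delta$. For linear objectives with observed exogenous noise, Wan et al. [6] obtain minimax rates of order $\sqrt T$. These works evaluate a single learned policy and need no margin, and [4, 5] also allow losses revealed after the day. Our faster rates rely on a different information structure, in which every device uses its own data.

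That only bias survives the averaging of independent learners is known in distributed estimation [7]. Randomized debiasing of stochastic optimization appears in [8, 9]. The estimators there are signed combinations of solutions and may leave the feasible set, whereas a device must output a policy.

The closest results concern Bernoulli factories, which turn coins of unknown bias into exact samples [10–12]. Combinatorial factories [13, 14] draw a vertex of a known polytope whose mean equals an unknown point. In particular, Paes Leme and Niazadeh [14] give an exact rounding procedure whose cost depends on the depth of that point. In our problem the point is known and the vertices are unknown.

Our rule chooses policies as Blackwell's approachability strategy does [15]. Its state variable is a continuation promise, as in repeated games [16]. The new ingredient is a stopping probability that vanishes at the boundary of the set of promises, together with its analysis. Our use of analyticity in the lower bound is in the spirit of [11].

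## 2 General Problem Formulation

A *day* is $\omega=(x_0,\varepsilon_1,\dots,\varepsilon_N)$, with unknown law $h$. As in [1], its law does not depend on past decisions. Unless stated otherwise, days are i.i.d. and independent across devices.

Let $\Pi$ be a finite set of at least two policies. Let $\phi(\pi,\omega)\in[0,1]^N$ be the consumption profile of policy $\pi$ on day $\omega$, and put
$$m(\pi)=\mathbb E\,\phi(\pi,\omega),\qquad K=\operatorname{conv}\{m(\pi):\pi\in\Pi\}.$$
We call $K$ the reachable set. A target $\gamma\in[0,1]^N$ has **margin $r>0$** if the closed ball of radius $r$ around $\gamma$ lies in $K$. Equivalently,
$$\min_{\pi\in\Pi}\langle u,m(\pi)-\gamma\rangle\le-r\qquad\text{for every unit vector }u. \tag{2}$$

In the *finite model* of [1], $\mathcal X$ and $\mathcal A$ are finite and the coordinates of $\omega$ are independent. We then take for $\Pi$ all deterministic Markov policies, so $K$ is the set reachable by randomized policies.

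**Local schemes.** The targets $\gamma^1,\gamma^2,\dots$ form an arbitrary deterministic sequence, and $\gamma^t$ is announced at the start of day $t$. A local scheme chooses a policy $\pi^t$ using the targets, the device's own past days and private randomness. The mean-field consumption and the regret are
$$\bar m^t=\mathbb E\,m(\pi^t),\qquad R_T=\sum_{t=1}^T\Big(\|\bar m^t-\gamma^t\|-\operatorname{dist}(\gamma^t,K)\Big).$$
The expectation includes the record, since each device has an independent one. The realized average $\hat m^t$ of $\overline M$ devices satisfies
$$\mathbb E\|\hat m^t-\gamma^t\|^2\le\|\bar m^t-\gamma^t\|^2+\frac1{4\overline M}.$$

**Planners.** Given $k-1$ days and a unit vector $u$, a planner returns a policy $\mathsf P_k(u)$ intended to minimize $\langle u,m(\pi)\rangle$. Let $\zeta_k\in[0,1]$ be a measurable function of these days such that
$$\langle u,m(\mathsf P_k(u))\rangle\le\min_{\pi\in\Pi}\langle u,m(\pi)\rangle+\zeta_k\qquad\text{for every unit vector }u.$$
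For $\sigma,\Lambda\ge1$, we call it a **$(\sigma,\Lambda)$-planner** if
$$\mathbb E\exp(k\zeta_k^2/\sigma^2)\le e^\Lambda\qquad\text{for all }k\ge1. \tag{3}$$
The next lemma is standard and is proved in Appendix A.

**Lemma 2.1.**

*(a) For every $h$, minimizing the average replayed cost over $\Pi$ is a $(4,\log(3|\Pi|))$-planner.*

*(b) In the finite model, dynamic programming with the empirical transition kernels is a $(8N,\,C(N+\log(|\mathcal X||\mathcal A|)))$-planner. Each call takes $O(N|\mathcal X|^2|\mathcal A|)$ operations.*

## 3 Offline Setting: Exact Tracking

### 3.1 Algorithmic Approach

The device reads its days $\omega_1,\omega_2,\dots$ in order. In each round it proposes a policy, and then either adopts it or replays it on the next day.

> **Algorithm 1: Exact Replay Sampler**
>
> **Input:** target $\gamma$, parameter $r\in(0,1]$, planner $\mathsf P$. Set $z_0=0$.
>
> **For** $k=1,2,\dots$
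> 1. Set $u_k=z_{k-1}/\|z_{k-1}\|$, or a fixed unit vector if $z_{k-1}=0$.
> 2. Compute $\pi_k=\mathsf P_k(u_k)$ from $\omega_1,\dots,\omega_{k-1}$.
> 3. With probability $\eta_k=\dfrac{r^2}{160}\big(1-\|z_{k-1}\|^2\big)$, **stop and return** $\pi_k$.
> 4. Otherwise compute $\xi_k=\phi(\pi_k,\omega_k)-\gamma$ and set
> $$z_k=\frac{z_{k-1}+(2\eta_k/r)\,\xi_k}{1-\eta_k}.$$

Let $\kappa$ be the round in which the algorithm stops. A device that continues uses its replay to estimate the error it would have made by stopping. It then promises to compensate by aiming at $\gamma-\frac r2z_k$. The factor $1-\|z\|^2$ keeps this promise inside a ball of radius $r/2$, whatever the data.

**Theorem 3.1 (Exact tracking).** *Suppose $\gamma$ has margin $r$ and $\mathsf P$ is a $(\sigma,\Lambda)$-planner. Then*
$$\mathbb P(\kappa>\ell)\le2\exp\Big(\Lambda-\frac{r^2\ell}{1024\sigma^2}\Big)\quad\text{for all }\ell\ge1, \tag{4}$$
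*so $\mathbb E\kappa\le C\sigma^2\Lambda/r^2$. Moreover,*
$$\mathbb E\,m(\pi_\kappa)=\gamma .$$

For On/Off devices, the number that are On at step $n$ is therefore exactly $\mathrm{Binomial}(\overline M,\gamma_n)$. This is also its law under a broadcast policy computed with full knowledge of $h$.

### 3.2 Analysis

We let the recursion for $z_k$ run forever and use the stopping coins only to define $\kappa$. The following lemma does not depend on how the vectors $\xi_k$ are produced.

**Lemma 3.2.** *Let $(\xi_k)$ be adapted to a filtration $(\mathcal F_k)$, with values in the unit ball of a Euclidean space. Put $\bar\xi_k=\mathbb E[\xi_k\mid\mathcal F_{k-1}]$. Define $z_k,u_k,\eta_k,\kappa$ as in Algorithm 1, with independent stopping coins. Then $\|z_k\|<1$ for all $k$, and*
$$\big\|\mathbb E[\bar\xi_\kappa\mathbf 1_{\{\kappa\le\ell\}}]\big\|\le\frac r2\,\mathbb P(\kappa>\ell). \tag{5}$$
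*Suppose also that $\langle u_k,\bar\xi_k\rangle\le-r+\zeta_k$, where $\zeta_k\ge0$ is $\mathcal F_{k-1}$-measurable. Then for every $y\ge0$,*
$$\mathbb P\Big(\kappa>\ell,\ \sum_{k\le\ell}\zeta_k\le y\Big)\le\exp\Big(-\frac{r^2\ell}{320}+\frac{ry}{40}\Big). \tag{6}$$

*Proof.* Put $\rho=r/2$, $c=1/40$ and $D_k=1-\|z_k\|^2$, so that $\eta_k=c\rho^2D_{k-1}$. Let $q_k=\prod_{j\le k}(1-\eta_j)$.

**Step 1: The promise stays in the ball.** Assume $0<D_{k-1}\le1$. Expanding the square gives
$$(1-\eta_k)^2D_k=(1-\eta_k)^2-\|z_{k-1}+c\rho D_{k-1}\xi_k\|^2=D_{k-1}(1+W_k), \tag{7}$$
where
$$W_k=-2c\rho^2-2c\rho\langle z_{k-1},\xi_k\rangle+c^2\rho^2D_{k-1}\big(\rho^2-\|\xi_k\|^2\big).$$
Since $\rho\le1/2$, we have $|W_k|\le3.02\,c\rho<1/2$. Hence $D_k>0$, and the first claim follows by induction.

**Step 2: The bias.** Conditionally on $\mathcal F_\infty$, the probability that $\kappa=k$ is $w_k=q_{k-1}\eta_k$, and the probability that $\kappa>\ell$ is $q_\ell$. The update gives $\rho q_kz_k=\rho q_{k-1}z_{k-1}+w_k\xi_k$. As $w_k$ is $\mathcal F_{k-1}$-measurable,
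$$\mathbb E[\bar\xi_\kappa\mathbf 1_{\{\kappa\le\ell\}}]=\sum_{k\le\ell}\mathbb E[w_k\bar\xi_k]=\sum_{k\le\ell}\mathbb E[w_k\xi_k]=\rho\,\mathbb E[q_\ell z_\ell].$$
Together with Step 1, this proves (5).

**Step 3: The stopping time.** Let $\Psi_k=q_k/D_k$, so that $q_k\le\Psi_k$ and $\Psi_0=1$. By (7),
$$\Psi_k=\Psi_{k-1}\frac{(1-\eta_k)^3}{1+W_k}.$$
Write $s=\|z_{k-1}\|$. The hypothesis gives $\langle z_{k-1},\bar\xi_k\rangle\le-2\rho s+\zeta_k$. We also have $(1+W_k)^{-1}\le1-W_k+2W_k^2$ and $2W_k^2\le19c^2\rho^2$. Therefore
$$\mathbb E\big[(1+W_k)^{-1}\mid\mathcal F_{k-1}\big]\le1+2c\rho^2-4c\rho^2s+2c\rho\zeta_k+20c^2\rho^2 .$$
Use $(1-\eta_k)^3\le e^{-3c\rho^2(1-s^2)}$, $20c=1/2$, and $3s^2-4s\le0$ on $[0,1]$. This yields
$$\begin{aligned}
\mathbb E[\Psi_k\mid\mathcal F_{k-1}]&\le\Psi_{k-1}\exp\Big(c\rho^2\big(-\tfrac12+3s^2-4s\big)+2c\rho\zeta_k\Big)\\
&\le\Psi_{k-1}\exp\Big(-\frac{r^2}{320}+\frac{r\zeta_k}{40}\Big).
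\end{aligned}$$
Thus $\Psi_\ell\exp\big(r^2\ell/320-\frac r{40}\sum_{k\le\ell}\zeta_k\big)$ is a nonnegative supermartingale, which gives (6). $\square$

*Proof of Theorem 3.1.* Here $\bar\xi_k=m(\pi_k)-\gamma$. By (2), the hypothesis of (6) holds with the planner errors $\zeta_k$.

Let $\bar\zeta_\ell=\ell^{-1}\sum_{k\le\ell}\zeta_k$, and let $p_k\propto k^{-1/2}$ be a probability vector on $[\ell]$. Since $\sum_{k\le\ell}k^{-1/2}\le2\sqrt\ell$, Jensen's inequality gives $\ell\bar\zeta_\ell^2\le4\sum_kp_k\,k\zeta_k^2$. By (3) and convexity of the exponential,
$$\mathbb E\exp\big(\ell\bar\zeta_\ell^2/(4\sigma^2)\big)\le e^\Lambda. \tag{8}$$
Apply (6) with $y=r\ell/16$, and Markov's inequality to (8):
$$\mathbb P(\kappa>\ell)\le e^{-r^2\ell/640}+e^{\Lambda-r^2\ell/(1024\sigma^2)} .$$
This proves (4). Letting $\ell\to\infty$ in (5) proves exactness. $\square$

**Remark 3.3.** The planner need not be consistent. Suppose a fixed planner satisfies $\langle u,m(\mathsf P(u))-\gamma\rangle\le-r$ for every unit $u$. Lemma 3.2 with $\zeta_k=0$ then gives exact tracking and $\mathbb E\kappa\le1+320/r^2$. Such a planner may use a coarse temperature grid or a wrong noise model, provided that the replays use the true dynamics.

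## 4 Online Learning Setting

### 4.1 Algorithmic Approach

With a finite record the sampler may run out of days. It then falls back on Blackwell's strategy.

> **Algorithm 2: Local Target Tracker, day $t$**
>
> **Input:** target $\gamma^t$, parameter $r_t\in(0,1]$. Set $\ell=\lfloor(t-1)/2\rfloor$. If $\ell=0$, play any policy.
>
> 1. Run at most $\ell$ rounds of Algorithm 1 on days $t-1,\dots,t-\ell$, in that order. If it stops, play its output.
> 2. Otherwise restart the planner on days $t-\ell-1,\dots,t-2\ell$, denoted $\omega'_1,\dots,\omega'_\ell$. Starting from $S_0=0$, compute
> $$\pi'_k=\mathsf P_k(S_{k-1}/\|S_{k-1}\|),\qquad S_k=S_{k-1}+\phi(\pi'_k,\omega'_k)-\gamma^t,$$
> with a fixed unit vector when $S_{k-1}=0$. Play one of $\pi'_1,\dots,\pi'_\ell$ uniformly at random.

### 4.2 Regret Analysis

**Theorem 4.1 (Main result).** *Let days be i.i.d., and run Algorithm 2 with a $(\sigma,\Lambda)$-planner.*

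*(a) Suppose all targets have margin $r$, and take $r_t=r$. Then for $t\ge3$,*
$$\|\bar m^t-\gamma^t\|\le\Big(\frac r2+4\sigma\sqrt{\frac\Lambda\ell}\Big)\min\Big\{1,\ 2e^{\Lambda-r^2\ell/(1024\sigma^2)}\Big\},$$
*and*
$$R_T\le C\min\big\{\sigma\sqrt{\Lambda T},\ \sigma^2\Lambda/r\big\}.$$
*Each device makes at most $C\sigma^2\Lambda/r^2$ planner calls per day in expectation.*

*(b) Take $r_t=\min\{1,\,32\sigma\sqrt{(\Lambda+2\log t)/\ell}\}$. For arbitrary targets,*
$$R_T\le C\sigma\sqrt{T(\Lambda+\log T)}.$$
*If all targets have a margin $r$, unknown to the algorithm, then also $R_T\le C\sigma^2(\Lambda+\log(\sigma/r))/r$.*

*Proof.* Fix $t\ge3$, and write $\gamma=\gamma^t$ and $d=\operatorname{dist}(\gamma,K)$.

**The fallback.** Let $G_k=\sqrt{\|S_k\|^2+\ell}$ and $\xi'_k=S_k-S_{k-1}$. Concavity of the square root gives
$$G_k\le G_{k-1}+\frac{\langle S_{k-1},\xi'_k\rangle}{G_{k-1}}+\frac1{2\sqrt\ell}.$$
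For every unit $u$ we have $\min_\pi\langle u,m(\pi)-\gamma\rangle\le d$. The conditional mean of the middle term is therefore at most $d+\zeta_k$. By (8), $\mathbb E\bar\zeta_\ell\le2\sigma\sqrt{\Lambda/\ell}$. The mean consumption $m'$ of step 2 thus satisfies
$$\|m'-\gamma\|=\frac{\|\mathbb ES_\ell\|}{\ell}\le\frac{\mathbb EG_\ell}{\ell}\le d+4\sigma\sqrt{\Lambda/\ell}.$$
The two steps use independent days, so (5) yields
$$\|\bar m^t-\gamma\|\le\Big(d+\frac{r_t}2+4\sigma\sqrt{\frac\Lambda\ell}\Big)\,\mathbb P(\kappa>\ell). \tag{9}$$

**Part (a).** The daily bound follows from (4) and (9). Put $\tau=\sigma^2\Lambda/r^2$.

When $\ell\le2048\tau$, the error is at most $C\sigma\sqrt{\Lambda/\ell}$. These days contribute at most $C\sigma\sqrt{\Lambda\min\{T,\tau\}}$.

When $\ell>2048\tau$, the error is at most $2re^{-r^2\ell/(2048\sigma^2)}$. These days occur only if $T>\tau$, and they contribute at most $C\sigma^2/r$.

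Finally, the number of planner calls is at most $2\kappa$.

**Part (b).** By (9), day $t$ contributes at most $r_t/2+4\sigma\sqrt{\Lambda/\ell}$. Summing gives the first bound.

If the margin is $r$, then $r_t\le r$ for all $t\ge t_1=C\sigma^2(\Lambda+\log(\sigma/r))/r^2$. On those days (4) gives $\mathbb P(\kappa>\ell)\le2/t^2$, so their total contribution is bounded. Applying the first bound up to day $t_1$ completes the proof. $\square$

### 4.3 Changing Consumer Behavior

The sampler reads the most recent days first and rarely goes far back. It therefore forgets obsolete data without any restart mechanism.

Let days be independent with laws $h^t$, and define $m$ and $K$ on day $t$ using $h^t$. Put
$$\Delta_T=\sum_{t=2}^T\mathrm{TV}(h^t,h^{t-1}),\qquad S^{\mathrm{ch}}_T=\sum_{t=2}^T\mathbf 1_{\{h^t\ne h^{t-1}\}}.$$

**Theorem 4.2.** *Suppose each $\gamma^t$ has margin $r$ under $h^t$, and the planner satisfies (3) for i.i.d. days from each $h^t$. With $r_t=r$ and $\tau=\sigma^2\Lambda/r^2$, Algorithm 2 satisfies*
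$$R_T\le C\Big(\frac{\sigma^2\Lambda}r+\min\big\{\tau^2\Delta_T,\ \tau S^{\mathrm{ch}}_T\big\}\Big).$$

*Proof.* Fix $t$. Independently for each $k$, couple day $t-k$ with a day of law $h^t$ so that they differ with probability $\mathrm{TV}(h^{t-k},h^t)$. Run the algorithm on both records with the same coins. Theorem 4.1(a) bounds the error of the stationary run.

The stationary run reads at most $2\kappa$ days. By (4), it reads its $k$-th day with probability at most some $b_k$, independent of $t$, where
$$\sum_kb_k\le C\tau,\qquad\sum_kkb_k\le C\tau^2.$$
The decision to read that day depends only on the coins and the days already read. The two outputs therefore differ with probability at most $\sum_{k<t}b_k\mathrm{TV}(h^{t-k},h^t)$. This probability also bounds the distance between their mean consumptions.

Use the triangle inequality for total variation and sum over $t$. For a given $k$, each increment $\mathrm{TV}(h^j,h^{j-1})$ occurs for at most $k$ values of $t$. The total is at most $\Delta_T\sum_kkb_k$.

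Alternatively, let $j\le t$ be the day of the last change. The outputs agree unless the stationary run reads its $(t-j+1)$-th day. Each change therefore costs at most $\sum_kb_k$. $\square$

### 4.4 Targets without a Margin

We return to i.i.d. days. Let $\chi(\pi,\omega)\in[0,1]$ be a known wear cost, such as the normalized number of switches, or zero. If the fleet's policies have law $w\in\Delta_\Pi$, its loss is
$$F(w;\gamma)=\Big\|\sum_\pi w_\pi m(\pi)-\gamma\Big\|^2+\sum_\pi w_\pi\,\mathbb E\chi(\pi,\omega).$$
An optimum now need not match the target. It does, however, satisfy linear optimality equations, and two independent days estimate these without bias. We apply Algorithm 1 to those equations. The construction and proof are in Appendix B.

**Theorem 4.3.** *For every $\delta\in(0,1]$ there is a local scheme with the following property. For every $h$ and $\gamma$, there is $\delta_0(h,\gamma)>0$, independent of $\delta$ and $\ell$, such that the law $\bar w$ of the policy computed from $4\ell$ days satisfies*
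$$F(\bar w;\gamma)-\min_wF(w;\gamma)\le28|\Pi|^2e^{-\delta^2\ell/320}+4\delta\,\mathbf 1_{\{\delta\ge\delta_0(h,\gamma)\}}. \tag{10}$$
*On day $t\ge5$, take $\ell=\lfloor(t-1)/4\rfloor$ and $\delta=\min\{1,\sqrt{640\log(|\Pi|t)/\ell}\}$. The cumulative excess loss is then at most $C\sqrt{T\log(|\Pi|T)}$ for arbitrary targets. It is bounded as $T\to\infty$ for every $h$ and every finite set of targets.*

Taking $\delta=1/\log t$ instead gives excess loss at most $\exp(-t/(C\log^2t))$ for all large $t$, for each fixed $h$ and $\gamma$. The scheme enumerates subsets of $\Pi$, and $\delta_0$ is not uniform over instances.

## 5 Lower Bounds

Both theorems use instances with $N=1$ and are proved in Appendix C.

**Theorem 5.1 (Local schemes).** *Let $r\le1/16$ and $A\ge256$. For each local scheme, each of the following holds on some instance with $|\Pi|=A$ and a target of margin $r$.*

*(a) The error with $\ell$ recorded days is at least $\frac r{10}e^{-2731r^2\ell}$.*

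*(b) If $\ell\le\log A/(72r^2)$, the error is at least $r/2$.*

*(c) If $T\ge\log A$, then $R_T\ge\frac1{144}\min\{\sqrt{T\log A},\ \log A/r\}$.*

In these ranges, Lemma 2.1(a) and Theorem 4.1(a) give matching upper bounds. The minimax record length for error $\epsilon\le r/20$ and the minimax regret are, respectively,
$$\Theta\Big(\frac{\log|\Pi|+\log(r/\epsilon)}{r^2}\Big),\qquad\Theta\Big(\min\Big\{\sqrt{T\log|\Pi|},\ \frac{\log|\Pi|}r\Big\}\Big).$$

A *central scheme*, as in [1], observes only the noise of $M$ households per day. It broadcasts one randomized policy based on these observations.

**Theorem 5.2 (Central schemes).** *There is a family of instances indexed by $\theta\in[-1/8,1/8]$, with two policies and a common target of margin $1/8$, such that the following holds. For every central scheme and almost every $\theta$, the expected regrets $R_T^{(1)}$ for the distance loss and $R_T^{(2)}$ for the quadratic loss satisfy*
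$$\limsup_{T\to\infty}\frac{R^{(1)}_T}{\sqrt{T/M}}\ge\frac1{64},\qquad\limsup_{T\to\infty}\frac{MR^{(2)}_T}{\log T}\ge\frac1{2048}.$$

Algorithm 2 has bounded regret for both losses on this whole family. The local fleet uses more data in total, but it transmits none of it.

## 6 Application to Water-Heaters

In the model of [1], the next temperature is determined by the current state and the water draw. The next operating state equals the chosen action if that temperature lies in the deadband. Otherwise the thermostat forces it On or Off. We allow continuous temperatures and arbitrarily dependent draws.

**Proposition 6.1.** *Suppose $\Pi$ contains all fixed On/Off schedules. Suppose that, for each $n$, some schedule puts the temperature at step $n$ in the deadband with positive probability. Then $K$ has nonempty interior, and almost every target in $K$ has a positive margin.*

*Proof.* Draw the actions $a_{n-1}$ independently with Bernoulli parameters $p_n\in(0,1)$. The mean consumption at step $n$ is $f_n+p_nb_n$. Here $f_n$ is the probability of being forced On and $b_n$ is the probability of being in the deadband. Both are polynomials in $p_1,\dots,p_{n-1}$, and $b_n>0$ by assumption.

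The map from $p$ to the mean profile thus has a triangular Jacobian with positive diagonal. Its image is an open subset of $K$. The boundary of a convex set has Lebesgue measure zero. $\square$

Homogeneity can be removed in two ways. Let household $i$ have its own $\phi^i$, $h^i$, $m^i$ and $K^i$.

**Corollary 6.2.**

*(a) Let $\pi^{\rm nom}$ be the uncontrolled thermostat and $\lambda$ a broadcast deviation. Suppose $m^i(\pi^{\rm nom})+\lambda$ has margin $r$ in $K^i$ for every $i$. With unlimited records and planners satisfying (3), the fleet can deliver exactly the deviation $\lambda$ from its unknown baseline, without any uplink.*

*(b) Suppose households have fixed planners $\mathsf P^i$ whose population average satisfies*
$$\mathbb E_i\langle u,m^i(\mathsf P^i(u))-\gamma\rangle\le-r\quad\text{for every unit }u.$$
*Suppose a device can ask independently sampled households to replay their plan on a day independent of their planner. Then the mean-field consumption can be made exactly $\gamma$, with at most $1+320/r^2$ queries per device on average.*

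*Proof.* For (a), run Algorithm 1 with parameter $r/2$ and
$$\xi_k=\tfrac12\big(\phi^i(\pi_k,\omega_k)-\phi^i(\pi^{\rm nom},\omega_k)-\lambda\big).$$
The proof of Theorem 3.1 applies unchanged.

For (b), let $\xi_k$ be a sampled household's replay of its plan for $u_k$, minus $\gamma$. On stopping, device $i$ plays $\mathsf P^i(u_\kappa)$. Since $u_\kappa$ is independent of $i$, the fleet's mean deviation is $\mathbb E\bar\xi_\kappa$. Lemma 3.2 with $\zeta_k=0$ shows that it is zero and bounds $\mathbb E\kappa$. $\square$

## 7 Conclusion and Future Works

In a fleet of independently learning devices, tracking error is a question of bias. For targets with a known margin and i.i.d. days, replaying a random number of past days removes this bias exactly. With a finite record, the remaining error decays at the optimal exponential rate, up to a constant in the exponent.

These results are theoretical. We report no experiments, the constants are large, and our normalization forces $r\le1/(2\sqrt N)$. We assume that days reset and that households are independent, so a weather shock common to all households would not average out. Reducing the record length using the structure of TCLs, and finding an efficient version of Theorem 4.3, remain open.

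## Appendix A Proof of Lemma 2.1

For $k=1$, any policy is sufficient. Let $j=k-1\ge1$, so that $k\le2j$.

Let $Z\ge0$ be a function of $j$ independent variables with bounded differences $b/j$, and suppose $\mathbb EZ\le b\sqrt{D/j}$. McDiarmid's inequality [17] gives $\mathbb P(Z-\mathbb EZ>s)\le e^{-2js^2/b^2}$. Integrating, $\mathbb E\exp(j(Z-\mathbb EZ)_+^2/b^2)\le2$, and hence
$$\mathbb E\exp\big(jZ^2/(2b^2)\big)\le2e^D. \tag{A1}$$

**Part (a).** Let $Z_\pi$ be the distance between $m(\pi)$ and its empirical mean. Inequality (A1) applies with $b=1$ and $D=1/4$. We may take $\zeta_k=\min\{1,2\max_\pi Z_\pi\}$, which gives
$$\mathbb Ee^{k\zeta_k^2/16}\le\sum_\pi\mathbb Ee^{jZ_\pi^2/2}\le3|\Pi|.$$

**Part (b).** Let $V_n^u$ and $\hat V_n^u$ be the true and empirical optimal costs from step $n$, for stage costs $u_n\varphi(x_n)/N$. For $\|u\|\le1$ they are bounded by one in absolute value. They are also 1-Lipschitz in $u$ and vanish at $u=0$.

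Write $\mathbb E_n$ and $\hat{\mathbb E}_n$ for the true and empirical averages over $\varepsilon_n$. For $f\in\{V,\hat V\}$ and each $n,x,a$, put
$$Z_{f,n,x,a}=\sup_{\|u\|\le1}\big|(\hat{\mathbb E}_n-\mathbb E_n)f_n^u(g(x,a,\cdot))\big| .$$
Condition on the samples from steps after $n$. Then $f_n^u$ is fixed, and the process indexed by $u$ has sub-Gaussian increments of scale $\|u-u'\|/\sqrt j$. Dudley's entropy bound [17] on the $N$-dimensional unit ball bounds the conditional mean of $Z_{f,n,x,a}$ by $C\sqrt{N/j}$. Thus (A1) applies with $b=2$ and $D=CN$.

Let $Z^*$ be the maximum of these $2N|\mathcal X||\mathcal A|$ variables, and let $\hat\pi$ be the empirical greedy policy for $u$. Backward induction in the Bellman equations gives
$$\|\hat V_0^u-V_0^u\|_\infty\le NZ^*,\qquad\|V_0^{u,\hat\pi}-\hat V_0^u\|_\infty\le NZ^*,$$
where $V^{u,\hat\pi}$ is the true cost of $\hat\pi$. We may therefore take $\zeta_k=\min\{1,2NZ^*\}$. It follows that
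$$\mathbb E\exp\big(k\zeta_k^2/(64N^2)\big)\le4N|\mathcal X||\mathcal A|e^{CN}.\qquad\square$$

## Appendix B Proof of Theorem 4.3

**Preliminaries.** For two independent days, define
$$\hat H(\pi,\pi')=\langle\phi(\pi,\omega)-\gamma,\ \phi(\pi',\omega')-\gamma\rangle+\tfrac12\big(\chi(\pi,\omega)+\chi(\pi',\omega')\big)\in[-1,2].$$
Its mean $H$ is symmetric, and $F(w)=w^\top Hw\in[0,2]$ on $\Delta_\Pi$. If $\sum_\pi v_\pi=0$, then
$$v^\top Hv=\Big\|\sum_\pi v_\pi m(\pi)\Big\|^2\ge0.$$
Put $F_\Sigma=\min_{\Delta_\Sigma}F$ and $F^*=F_\Pi$.

For $\Sigma=\{\pi_0,\dots,\pi_d\}$ with $d\ge1$, define
$$\psi_\Sigma(\pi)=\frac{\big(H(\pi_j,\pi)-H(\pi_0,\pi)\big)_{j\in[d]}}{3\sqrt d},\qquad r_\Sigma=\min_{|u|=1}\max_{\pi\in\Sigma}\big(-u^\top\psi_\Sigma(\pi)\big),$$
where $|\cdot|$ is the standard norm of $\mathbb R^d$. For singletons put $r_\Sigma=\infty$. Replacing $H$ by $\hat H$ gives an unbiased estimate of $\psi_\Sigma(\pi)$ of norm at most one.

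**The scheme.** Average $\hat H$ over $\ell$ pairs of days to obtain $\tilde H$. A tilde marks any quantity computed from $\tilde H$. Among the sets with $\tilde r_\Sigma\ge2\delta$, choose one minimizing $\tilde F_\Sigma$.

- If $\tilde F_\Sigma>\tilde F_\Pi+2\delta$, draw a policy from a minimizer of $w^\top\tilde Hw$ on $\Delta_\Pi$.
- Otherwise, if $\Sigma$ is a singleton, play its element.
- Otherwise, run Algorithm 1 with parameter $\delta$ on the remaining $\ell$ pairs. Propose $\arg\min_{\pi\in\Sigma}u_k^\top\tilde\psi_\Sigma(\pi)$, and let $\xi_k$ be the estimate of its $\psi_\Sigma$ from the next pair. Play $\pi_0$ if the sampler has not stopped after $\ell$ rounds.

**Step 1: Optimization within $\Sigma$.** Let $\mathcal E$ be the event $\max|\tilde H-H|\le\delta$. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2|\Pi|^2e^{-2\ell\delta^2/9}.$$
On $\mathcal E$, the estimates of $\psi_\Sigma$, $r_\Sigma$ and $F_\Sigma$ are all accurate to within $\delta$.

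Condition on a value of $\tilde H$ in $\mathcal E$, and let $w$ be the conditional law of the output. If the sampler is run, then $u_k^\top\bar\xi_k\le-\delta$. Lemma 3.2 gives
$$\Big|\sum_\pi w_\pi\psi_\Sigma(\pi)\Big|\le2e^{-\delta^2\ell/320}.$$
The coordinates of $Hw$ on $\Sigma$ therefore differ from one another by at most $12\sqrt d\,e^{-\delta^2\ell/320}$. Convexity gives $F(w)-F(w')\le2(w-w')^\top Hw$ for $w'\in\Delta_\Sigma$. Hence
$$F(w)\le F_\Sigma+24\sqrt{|\Pi|}\,e^{-\delta^2\ell/320}.$$
This also holds for a singleton. In both cases $F_\Sigma\le F^*+4\delta$. In the first branch of the scheme, $F(w)\le F^*+2\delta$.

**Step 2: Some optimal support has a positive margin.** Let $w^*$ be a minimizer with smallest support $\Sigma^*$, and suppose $|\Sigma^*|\ge2$. Optimality makes $Hw^*$ constant on $\Sigma^*$, so $\sum_\pi w^*_\pi\psi_{\Sigma^*}(\pi)=0$.

Suppose $v\ne0$ is supported on $\Sigma^*$, with $\sum_\pi v_\pi=0$ and $\sum_\pi v_\pi\psi_{\Sigma^*}(\pi)=0$. Then $Hv$ is constant on $\Sigma^*$, so $v^\top Hv=v^\top Hw^*=0$. Thus $F$ is constant along $w^*+sv$. Moving until a coordinate vanishes contradicts minimality of the support.

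The points $\psi_{\Sigma^*}(\pi)$ are therefore affinely independent. They form a full-dimensional simplex with zero in its interior, so $r_{\Sigma^*}>0$.

**Step 3: Selecting an optimal support.** Let $G$ be the smallest positive value of $F_\Sigma-F^*$, or $\infty$ if there is none. Put $\delta_0=\min\{r_{\Sigma^*}/3,\,G/2\}$.

If $\delta<\delta_0$, then on $\mathcal E$ the set $\Sigma^*$ is eligible. The chosen set satisfies
$$\tilde F_\Sigma\le\tilde F_{\Sigma^*}\le F^*+\delta\le\tilde F_\Pi+2\delta.$$
The first branch is therefore not used. Moreover $F_\Sigma\le F^*+2\delta<F^*+G$, so $F_\Sigma=F^*$.

**Final step.** Convexity gives $F(\bar w)\le\mathbb EF(w)$, and the excess loss on $\mathcal E^c$ is at most two. This proves (10).

With the stated choice of $\delta$, the first term of (10) is $28/t^2$ whenever $\delta<1$. When $\delta=1$, the excess loss is at most $2\delta$. Summing gives the uniform bound. For a finite set of targets, the indicator in (10) vanishes on all but finitely many days, so the sum is bounded. $\square$

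## Appendix C Proofs of the Lower Bounds

**A one-step thermostat.** Let $b=1/2-a$. The device chooses On or Off. It is then forced On with probability $b+\theta$ and forced Off with probability $b-\theta$. With probability $2a$ it keeps its choice.

The target $1/2$ has margin $a-|\theta|$ when $|\theta|<a$. If a fraction $q$ of the fleet chooses On, the signed tracking error is
$$\theta+a(2q-1). \tag{C1}$$

*Proof of Theorem 5.1(a).* Take $a=2r$ and $|\theta|\le r$, and duplicate policies so that $|\Pi|=A$. For a local scheme, $q(\theta)$ is the expectation of a $[0,1]$-valued function of $\ell$ days. It is therefore a polynomial, with values in $[0,1]$ for real $|\theta|\le b$. Since $b\ge3/8$, every complex $z$ satisfies
$$|q(z)|\le\big(|b+z|+|b-z|+2a\big)^\ell\le(1+|z|^2/b)^\ell\le e^{8\ell|z|^2/3}.$$
Let $e(z)=z+a(2q(z)-1)$ and $\epsilon=\max_{[-r,r]}|e|$. As $4r\le b$, we have $e(4r)\ge2r$. For $|z|\le32r$, we have $|e(z)|\le38r\,e^{2731r^2\ell}$.

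Apply Hadamard's three-circles theorem to $y\mapsto e\big(\frac r2(y+y^{-1})\big)$ with radii $1,y_0,y_0^2$, where $y_0=4+\sqrt{15}$. The unit circle maps to $[-r,r]$, the point $y_0$ maps to $4r$, and the outer circle maps into $\{|z|\le31r\}$. Therefore
$$4r^2\le\epsilon\cdot38r\,e^{2731r^2\ell},$$
which proves the claim. $\square$

*Proof of Theorem 5.1(b) and (c).* Let $\omega\in\{0,1\}^A$ have independent coordinates, and let $\phi(\pi,\omega)=\omega_\pi$. One unknown coordinate $j$ has mean $1/2+a$ and the others have mean $1/2-a$, where $a\le1/4$. The target $1/2$ has margin $a$. The error is $a|2q_j-1|$, where $q_j$ is the probability of playing $j$ in instance $j$.

Each instance has Kullback–Leibler divergence at most $9a^2$ per day from the law with all means equal to $1/2-a$. Fano's inequality gives
$$\frac1A\sum_jq_j\le\frac{9a^2\ell+\log2}{\log A}\le\frac14\qquad\text{whenever }\ell\le\frac{\log A}{72a^2}.$$
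The error averaged over $j$ is then at least $a/2$. Taking $a=r$ proves (b).

For (c), take $a=\max\{r,\frac19\sqrt{\log A/T}\}$. The regret averaged over $j$ is at least
$$\frac a2\min\Big\{T,\frac{\log A}{72a^2}\Big\}\ge\frac1{144}\min\Big\{\sqrt{T\log A},\ \frac{\log A}r\Big\}.\qquad\square$$

*Proof of Theorem 5.2.* Use the thermostat with $a=1/4$. For a central scheme, $q$ depends on at most $Mt$ observed days and on the scheme's own randomness. By (C1), the tracking error is the error of the estimator $-a(2q-1)$ of $\theta$. Let $L_t(\theta)$ be its $p$-th absolute moment, for $p\in\{1,2\}$.

The divergence between parameters at distance $s$ is at most $16s^2$ per observed day. For $s_t=1/(8\sqrt{Mt})$, Pinsker's inequality bounds the total variation between the two data laws by $1/2$. Le Cam's two-point argument gives
$$L_t(\theta)+L_t(\theta+s_t)\ge\tfrac12(s_t/2)^p.$$
Let $\Theta\subset[-1/8,1/8]$ have positive measure. By continuity of translation in $L^1$, $|\Theta\cap(\Theta-s_t)|\ge|\Theta|/2$ for all large $t$. Consequently,
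$$\frac1{|\Theta|}\int_\Theta L_t(\theta)\,d\theta\ge\frac18\big(16\sqrt{Mt}\big)^{-p}.$$
Summing over $t$, the regret averaged over $\Theta$ is at least $(1-o(1))\sqrt{T/M}/64$ for $p=1$. For $p=2$ it is at least $(1-o(1))\log T/(2048M)$.

Suppose either claimed bound failed on a set of positive measure. Then, on a subset of positive measure, the normalized regret would stay below a strictly smaller constant after a common time $T_0$. This contradicts the averaged bound. $\square$
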